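\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\ws}{w^\star}
\newcommand{\IER}{\mathrm{IER}}
\newcommand{\AER}{\mathrm{AER}}
\newcommand{\FA}{\textsc{FedAvg}}
\newcommand{\FP}{\textsc{FedProx}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Estimation for Ill-Conditioned Personalized Federated Learning: Beyond FedAvg and Local Training}
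\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth, strongly convex losses with a bounded condition number, one of two baselines is minimax rate optimal in personalized federated learning: \FA\ or pure local training \citep{chen}. How the minimax risk depends on the smoothness and strong convexity constants was left open. In this paper, we determine this dependence jointly with that on the gradient noise, for arbitrary client weights and client-specific sample sizes and heterogeneity radii. With $m$ clients, our upper and lower bounds match up to absolute constants in dimension $d\ge 2\vee\log m$, and up to a factor of order $\log^2(2m)$ for every $d\ge2$.

As an implication, both baselines can lose a factor $\sqrt\kappa$ on the same instance, where $\kappa$ is the condition number. Another implication is that the minimax risk of an individual client can be $\kappa$ times the minimax average risk, because ill-conditioning limits how accurately the center of the local models can be located, however many clients take part. We also attain the optimal sample-size-weighted average risk without knowing the heterogeneity, the smoothness or the noise level. The lower bound combines error-correcting codes with smooth convex interpolation.
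\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Personalization, Minimax Rates, Condition Number, Algorithmic Stability, Adaptation

\section{Introduction}

Federated learning lets the owners of many datasets train models together while keeping their data \citep{mcmahan}. Suppose there are $m$ clients, and client $i$ holds a set $S_i$ of $n_i$ independent samples from a distribution $\mathcal D_i$. Given a loss $\ell$, this client wants to find
\[
\ws_i\in\arg\min_w F_i(w),\qquad F_i(w):=\E_{Z\sim\mathcal D_i}\,\ell(w,Z).
\]
The quality of an estimate $\hat w_i$ is its individualized excess risk (IER), $F_i(\hat w_i)-F_i(\ws_i)$. A weighted mean of the IERs is called an average excess risk (AER).

The value of collaboration depends on how far apart the models $\ws_i$ are. Suppose that they lie within distance $R$ of a common center and that $n_i=n$, and put $N=mn$. \citet{chen} proved that the minimax IER and AER are both of order
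\begin{equation}\label{eq:old}
\frac1N+\min\Big\{R^2,\frac1n\Big\}.
\end{equation}
They also identified an alternative. For $R^2\lesssim1/n$ this rate is attained by \FA, which fits one model to the pooled data. For larger $R$ it is attained by letting each client train alone.

These conclusions treat the smoothness $\beta$, the strong convexity $\mu$ and the gradient noise $\sigma$ as constants, and the hidden factors can be large. For the IER, heterogeneity enters their upper bound as $\beta^3R^2/\mu^2$ and their lower bound as $\mu R^2$. The ratio is $\kappa^3$, where $\kappa=\beta/\mu$. If strong convexity comes from a ridge penalty of order $n^{-1/2}$, this gap is polynomial in the sample size. Finding the right dependence on these parameters is the first open problem listed by \citet{chen}. We show that its solution changes both the form of the rate and the choice of algorithm.

\subsection{Main Contributions}

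We keep the sample size condition $n_i\ge4\kappa$ of \citet{chen} throughout.

\begin{enumerate}
\item We characterize the minimax risk by an explicit formula, for all client weights, sample sizes and client-specific radii (Theorems~\ref{thm:ub} and~\ref{thm:lb}). The upper and lower bounds differ by a factor $O((1+d^{-1}\log m)^2)$, with no hidden dependence on any parameter.

\item For equal sample sizes and a common radius, put
\begin{equation}\label{eq:a}
\rho:=\frac{\mu R\sqrt n}{\sigma},\qquad a:=\frac1m+\min\{\kappa\rho^2,\ \rho,\ 1\}.
\end{equation}
When $d\ge2\vee\log m$, our formula reads
\begin{equation}\label{eq:new}
\text{minimax AER}\asymp\frac{\sigma^2}{\mu n}\cdot a,\qquad
\text{minimax IER}\asymp\frac{\sigma^2}{\mu n}\cdot\min\{\kappa a,\sqrt a\}.
\end{equation}
Both rates reduce to \eqref{eq:old} when $\beta,\mu,\sigma$ are of constant order. In general their ratio can be as large as $\kappa$.

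\item The alternative does not survive ill-conditioning. There is an instance on which the AERs of \FA, of local training, and of every fixed convex combination of the two exceed the minimax AER by a factor of order $\sqrt\kappa$ (Proposition~\ref{prop:fail}).

\item For the weights $n_i/N$ and arbitrarily unbalanced sample sizes, an algorithm that knows only $\mu$ attains the minimax AER in expectation, with no logarithmic loss (Theorem~\ref{thm:adapt}). For this criterion, that answers the question on adaptation raised by \citet{chen}.

\item On the technical side, we construct clients whose optimal models determine the center to accuracy $R$, but whose samples leave it uncertain on a scale as large as $\sqrt\kappa R$ (Lemma~\ref{lem:hide}). This construction drives the lower bound for the IER.
\end{enumerate}

\subsection{Related Work}

The closest work after \citet{chen} is that of \citet{yu}, who showed that a tuned \FP\ attains \eqref{eq:old}. At the extreme values of the penalty, their bound on the squared estimation error is of order $\min\{\sigma^2/(\mu^2N)+\kappa^2R^2,\ \sigma^2/(\mu^2n)\}$. Conversion to excess risk again gives the term $\beta^3R^2/\mu^2$. \citet{duan} attained \eqref{eq:old} up to logarithms, with high probability, without knowing $R$ and in the presence of outlier tasks. \citet{tian26} improved the dependence on dimension under contamination, and \citet{kim} removed eigenvalue lower bounds for linear regression. \citet{even} proved sample complexity bounds for personalized optimization with stochastic gradient oracles, \citet{cheng} computed asymptotic risks in linear models, and \citet{chak} studied the cost of adapting to source-specific biases. To our knowledge, none of these papers gives matching bounds in $(\beta,\mu,\sigma,R)$ or separates the IER from the AER through the condition number.

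For convex Lipschitz losses, average risks of order $R/\sqrt n$ are known in meta-learning and multi-task learning \citep{wang,denevi,khodak}. The middle term in \eqref{eq:a} is their counterpart here. It is also known that the minimizer of the pooled risk can be far from the mean of the local minimizers (see, e.g., \citealt{patel}). That is a property of one estimator, whereas our lower bound applies to all of them.

We borrow several tools. Quadratic coupling of local models goes back to \citet{evgeniou}. Following \citet{chen}, we call it \FP, after \citet{li18}. Shrinkage toward a separately trained global model appears in \citet{li21}. Our upper bounds use replace-one stability \citep{bousquet,shalev} at the level of single records, as in \citet{chen}, together with the self-bounding property of smooth functions, as in \citet{lei}. Our lower bound is an instance of the method of moment-matching priors \citep{lepski,cai}, which also limits what can be learned from many small samples \citep{tian17}. The priors come from the classical link between codes and limited independence \citep{alon}, and the loss comes from the interpolation theorem of \citet{taylor}.

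\subsection{Paper Organization}

Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:main} gives the upper bounds, the lower bounds and their implications. Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.} We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=u^\top Hu$, and $e_j$ for the standard basis vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide \emph{absolute} constants only. We put $N_G=\sum_{i\in G}n_i$, $N=N_{[m]}$, $n=N/m$ and
\[
s_i:=\sigma/\sqrt{n_i}.
\]

\paragraph{Evaluation Metrics.} Let $\ex_i(w)=F_i(w)-F_i(\ws_i)$. For an algorithm with outputs $\hat w_1,\dots,\hat w_m$ and a probability vector $\bp$, define $\IER_i=\ex_i(\hat w_i)$ and $\AER_\bp=\sum_ip_i\IER_i$. The choice $\bp=e_i$ gives $\IER_i$, so a result for all $\bp$ covers both metrics.

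\paragraph{Regularity Conditions.} Fix $0<\mu\le\beta$ and $\sigma>0$.

\begin{assumption}[Regularity conditions]\label{as:reg}
The parameter space $\W\subseteq\R^d$ is closed and convex, and for each $i\in[m]$:
\begin{enumerate}
\item[(a)] for $\mathcal D_i$-almost every $z$, the function $\ell(\cdot,z)$ is convex and $\beta$-smooth on $\R^d$, and $\mu$-strongly convex on $\W$;
\item[(b)] $\ws_i\in\W$, $\E\nabla\ell(\ws_i,Z)=0$ and $\E\|\nabla\ell(\ws_i,Z)\|^2\le\sigma^2$, where $Z\sim\mathcal D_i$;
\item[(c)] $n_i\ge4\kappa$.
\end{enumerate}
\end{assumption}

These are the conditions of \citet{chen}, with two conventions made explicit: the losses are convex and smooth on all of $\R^d$, and $\ws_i$ is a stationary point. Their proofs also use stationarity and the self-bounding inequality. They require the empirical risk to be almost surely strongly convex. For independent samples this is equivalent to strong convexity of almost every loss, since otherwise all samples violate the same inequality with positive probability. They further assume that $\W$ and $\ell$ are bounded. Our upper bounds do not need this, and our hard instances can be made bounded (Appendix~\ref{app:lb2}).

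\paragraph{Heterogeneity Conditions.} We consider an average condition and a client-wise one.

\begin{assumption}[Level of heterogeneity]\label{as:het}
There is an unknown center $c\in\W$ such that
\begin{enumerate}
\item[(a)] either $\sum_ip_i\|\ws_i-c\|^2\le R^2$,
\item[(b)] or $\|\ws_i-c\|\le R_i$ for all $i\in[m]$.
\end{enumerate}
\end{assumption}

\citet{chen} take $c=\sum_ip_i\ws_i$ and equal radii. This choice of $c$ makes no difference in (a). In (b) it changes a common radius by at most a factor of two, and hence our rates by at most a factor of four.

For $\bR=(R_1,\dots,R_m)$, the minimax risk in dimension $d$ is
\[
\M(\bp,\bR):=\sup_{\ell,\W}\ \inf_{\text{algorithms}}\ \sup_{\mathcal D_1,\dots,\mathcal D_m}\E[\AER_\bp],
\]
where the distributions satisfy Assumptions~\ref{as:reg} and~\ref{as:het}(b). Thus the algorithm may know the loss and all the parameters, and it may be randomized. We define $\overline\M(\bp,R)$ in the same way under Assumption~\ref{as:het}(a).

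\section{Main Results}\label{sec:main}

Our bounds are expressed through the following quantities.

\begin{definition}[The rate]
For $r\ge0$, let
\begin{align}
\psi_i(r)&:=\min\{\beta r^2,\ s_ir,\ s_i^2/\mu\},\qquad b_i^2:=R_i^2\vee\frac{\psi_i(R_i)}{\mu},\label{eq:psi}\\
\Delta^2&:=\min_{\emptyset\ne G\subseteq[m]}\Big\{\max_{i\in G}b_i^2+\frac{\sigma^2}{\mu^2N_G}\Big\},\label{eq:Delta}\\
\Phi(\bp,\bR)&:=\sum_{i\in[m]}p_i\psi_i(R_i)+\min_{T\subseteq[m]}\Big\{\sum_{i\notin T}p_i\psi_i(\Delta)+\Delta\Big(\sum_{i\in T}p_i^2s_i^2\Big)^{1/2}\Big\}.\label{eq:Phi}
\end{align}
\end{definition}

Here $\psi_i(r)$ is the risk of client $i$ when it is told a point within distance $r$ of $\ws_i$. The number $b_i$ is the bias that client $i$ contributes to an estimate of the center, and $\Delta$ is the best trade-off between this bias and the variance. The first term of $\Phi$ is the risk with a known center. The second is the cost of estimating the center, which the clients in $T$ reduce by correcting the estimate jointly.

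We will use the following facts, which are immediate from \eqref{eq:psi}. The function $\psi_i$ is nondecreasing and $\psi_i(2r)\le4\psi_i(r)$. Moreover,
\begin{equation}\label{eq:facts}
\psi_i(r)\ge\mu r^2\quad\text{if }r\le s_i/\mu,\qquad\psi_i(r)=s_i^2/\mu\quad\text{if }r\ge s_i/\mu.
\end{equation}
For $r>0$, define $\Lambda_i(r):=s_i^2/\psi_i(r)$. Checking the three cases of the minimum gives
\begin{equation}\label{eq:Lambda}
\Lambda_i(r)\ge\mu,\qquad(\Lambda_i(r)\wedge\beta)\,r^2\le\psi_i(r)\vee\mu r^2.
\end{equation}

\subsection{Analysis of a Two-Stage Algorithm}

Each client splits off two disjoint subsamples of size $n_i'=\lfloor n_i/2\rfloor$, which we call its halves. Let $L_i$ denote the empirical risk on the half in use. Since our concern is statistical, we analyze exact minimizers.

\subsubsection{Warm Up: An Oracle Inequality for Penalized Training}

Let $I\subseteq[m]$ be a set of clients with weights $q_i>0$. Suppose the model of client $i$ is $A_iu$, where $u$ is a finite-dimensional parameter and $A_i$ is a fixed linear map. Assume that $\U=\{u:A_iu\in\W\ \forall i\in I\}$ is nonempty. Let $\Omega\ge0$ be a convex quadratic function such that
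\[
H:=\nabla^2\Omega+\mu\sum_{i\in I}q_iA_i^\top A_i\succ0,\qquad\text{and put}\qquad\gamma_i:=\sup_{u\neq0}\frac{\|A_iu\|^2}{\|u\|_H^2}.
\]

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Let Assumption~\ref{as:reg} hold, and let $\hat u$ minimize $\sum_{i\in I}q_iL_i(A_iu)+\Omega(u)$ over $\U$. With $J(u):=\sum_{i\in I}q_i\ex_i(A_iu)+\Omega(u)$, we have
\[
\E J(\hat u)\le66\inf_{u\in\U}J(u)+195\sum_{i\in I}q_i^2s_i^2\gamma_i.
\]
\end{lemma}
\begin{proof}
We bound the empirical Bregman divergence from $\ws_i$ by a basic inequality, and transfer the bound to the population by stability. This avoids the factor $\kappa$ that is lost by passing through the estimation error. See Appendix~\ref{app:oracle}.
\end{proof}

With one client, $A_i$ the identity and $\Omega=0$, the lemma shows that local training satisfies
\begin{equation}\label{eq:local}
\E[\IER_i]\lesssim s_i^2/\mu.
\end{equation}

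\subsubsection{Anchored FedProx and the Upper Bound}

Given an anchor $\tilde w\in\W$ and penalties $\lambda_0\ge0$ and $\lambda_i\ge\mu$, consider
\begin{equation}\label{eq:prox}
\min_{w_0\in\R^d,\ \{w_i\}\subseteq\W}\ \sum_{i\in I}q_i\Big(L_i(w_i)+\frac{\lambda_i}2\|w_i-w_0\|^2\Big)+\frac{\lambda_0}2\|w_0-\tilde w\|^2.
\end{equation}
For $\lambda_0=0$ and equal $\lambda_i$, this is the \FP\ objective of \citet{chen}. At the solution, $\hat w_0$ is a convex combination of $\tilde w$ and the $\hat w_i$, so it lies in $\W$. Let $\hat\Omega$ be the value of all the penalty terms at the solution, and let $q=\sum_{i\in I}q_i$.

\begin{proposition}[Performance of anchored \FP]\label{prop:prox}
Let Assumption~\ref{as:reg} hold. Fix any $c\in\W$ and put $r_i=\|\ws_i-c\|$. Then $\E[\sum_{i\in I}q_i\ex_i(\hat w_i)+\hat\Omega]$ and $\mu q\,\E\|\hat w_0-c\|^2$ are both at most an absolute constant times
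\[
\sum_{i\in I}q_i\Big[(\lambda_i\wedge\beta)r_i^2+\frac{s_i^2}{\lambda_i}\Big]+\lambda_0\|\tilde w-c\|^2+\frac{\sum_{i\in I}q_i^2s_i^2}{\lambda_0+\mu q}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prox}.
\end{proof}

\begin{algorithm}[Two-stage \FP]\label{alg}
The inputs are $\bp$, $\mu,\beta,\sigma$ and positive radii $R_i$. Let $G$ and $T$ attain the minima in \eqref{eq:Delta} and \eqref{eq:Phi}.

\emph{Stage I (first halves).} Solve \eqref{eq:prox} with $I=G$, $q_i=n_i/N_G$, $\lambda_i=\Lambda_i(R_i)$ and $\lambda_0=0$. The resulting $\hat w_0$ is the anchor $\tilde w$ for the next stage.

\emph{Stage II (second halves).} The outputs are computed as follows.
\begin{enumerate}
\item The clients in $T_0=\{i\in T:p_i>0,\ R_i\le s_i/\mu\}$, if there are any, solve \eqref{eq:prox} together, with $q_i=p_i$, $\lambda_i=\Lambda_i(R_i)$ and $\lambda_0=\Delta^{-1}(\sum_{i\in T_0}p_i^2s_i^2)^{1/2}$.
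\item Each $i\notin T$ with $R_i+\Delta\le s_i/\mu$ solves \eqref{eq:prox} with $I=\{i\}$, $q_i=1$ and $\lambda_0=\lambda_i=\Lambda_i(R_i+\Delta)$.
\item Every other client trains locally.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Performance of two-stage \FP]\label{thm:ub}
Under Assumptions~\ref{as:reg} and~\ref{as:het}(b), Algorithm~\ref{alg} satisfies $\E[\AER_\bp]\lesssim\Phi(\bp,\bR)$. Consequently, for every $d$, every $\bp$ and all $R_i\ge0$,
\[
\M(\bp,\bR)\lesssim\Phi(\bp,\bR).
\]
If the algorithm is run with $T=\emptyset$, then $\E[\IER_i]\lesssim\psi_i(R_i)+\psi_i(\Delta)=\Phi(e_i,\bR)$ for all $i$ simultaneously.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ub}.
\end{proof}

\subsection{Lower Bounds}

Our hard instances use the loss
\begin{equation}\label{eq:loss}
\ell(w,(i,\xi))=f_i(w)-\ip{\xi}{w},\qquad\|\xi\|\le\sigma,
\end{equation}
where client $i$ observes pairs $(i,\xi)$, and each $f_i$ is a known $\mu$-strongly convex and $\beta$-smooth function on $\W=\R^d$. The optimal model solves $\nabla f_i(\ws_i)=\E\xi$. The gradient of the loss there is $\E\xi-\xi$, so Assumption~\ref{as:reg}(a,b) holds. Put
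\begin{equation}\label{eq:K}
K:=\Big\lceil\frac{64\log_2(4m)}{d}\Big\rceil\asymp1+\frac{\log m}{d}.
\end{equation}

A client whose optimal model is the origin is compatible with both centers $\pm R_ie_1$, so it cannot help to distinguish them. The next lemma shows that the same can happen at the scale $b_i$, which may be as large as $\sqrt\kappa R_i$.

\begin{lemma}[A client can conceal the center]\label{lem:hide}
Let $d\ge2$ and $0<\delta\le b_i/(100K)$. There are a function $f_i$ as in \eqref{eq:loss} and two priors $\pi_i^{+},\pi_i^-$ on the distribution of $\xi$ such that:
\begin{enumerate}
\item for each sign $\omega$, we have $\|\ws_i-\omega\delta e_1\|\le R_i$ on the support of $\pi_i^\omega$;
\item the marginal laws of $S_i$ under the two priors are within total variation distance $1/(4m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mean of $\xi$ encodes a random word from one of two cosets of a linear code. The sample reveals too few symbols to tell which coset was used. The cosets are far apart, so a single smooth, strongly convex $f_i$ can place the minimizers for one coset near $\delta e_1$ and those for the other near $-\delta e_1$. See Appendix~\ref{app:hide}.
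\end{proof}

\begin{theorem}[Minimax lower bounds]\label{thm:lb}
Suppose $n_i\ge4\kappa$ for all $i$. For every $\bp$, $\bR$ and $d\ge1$,
\begin{equation}\label{eq:lb1}
\M(\bp,\bR)\gtrsim\sum_{i\in[m]}p_i\psi_i(R_i)+\frac{\sigma^2}{\mu N}.
\end{equation}
If $d\ge2$, then also
\begin{equation}\label{eq:lb2}
\M(\bp,\bR)\gtrsim K^{-2}\,\Phi(\bp,\bR).
\end{equation}
In particular, $\M(\bp,\bR)\asymp\Phi(\bp,\bR)$ whenever $d\ge2\vee\log m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lb2}.
\end{proof}

Average heterogeneity is as hard as the worst allocation of radii. The argument is in the spirit of the hardest rectangular subproblems of \citet{donoho}.

\begin{corollary}[Minimax risk under average heterogeneity]\label{cor:avg}
Let $d\ge2$, and let $p_i>0$ and $n_i\ge4\kappa$ for all $i$. With $\overline\Phi:=\max\{\Phi(\bp,\bR):\sum_ip_iR_i^2\le R^2\}$, we have $K^{-2}\,\overline\Phi\lesssim\overline\M(\bp,R)\lesssim\overline\Phi$.
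\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq:lb2}. For the upper bound, see Appendix~\ref{app:avg}.
\end{proof}

\subsection{Implications of the Main Results}

We first specialize to the two metrics studied by \citet{chen}.

\begin{corollary}[Explicit minimax rates]\label{cor:rates}
Suppose $n_i\ge4\kappa$ for all $i$.
\begin{enumerate}
\item If $p_i=n_i/N$, then for every $d\ge1$ and without any balance condition,
\begin{equation}\label{eq:aer}
\overline\M(\bp,R)\asymp\frac{\sigma^2}{\mu N}+\min\Big\{\beta R^2,\ \frac{\sigma R}{\sqrt n},\ \frac{\sigma^2}{\mu n}\Big\}.
\end{equation}
\item If $n_j=n$ and $R_j=R$ for all $j$, and $d\ge2\vee\log m$, then
\begin{equation}\label{eq:ier}
\M(e_i,\bR)\asymp\frac{(\kappa\wedge\sqrt m)\,\sigma^2}{\mu N}+\min\Big\{\kappa\beta R^2,\ \frac{\sqrt\kappa\,\sigma R}{\sqrt n},\ \frac{\sigma^{3/2}R^{1/2}}{\mu^{1/2}n^{3/4}},\ \frac{\sigma^2}{\mu n}\Big\}.
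\end{equation}
On the same class, the minimax AER with uniform weights has the order \eqref{eq:aer}.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\psi$ be the function \eqref{eq:psi} with $s=\sigma/\sqrt n$ in place of $s_i$. The radii $R_i=R\sqrt{n/n_i}$ satisfy $\sum_ip_iR_i^2=R^2$ and $p_i\psi_i(R_i)=\psi(R)/m$. Thus \eqref{eq:lb1} gives the lower bound in \eqref{eq:aer}.

For the upper bound, note that $\sum_ip_is_i^2=s^2$ and $\sum_ip_i^2s_i^2=\sigma^2/N$. If $R>s/\mu$, local training suffices by \eqref{eq:local}. Otherwise, use Proposition~\ref{prop:prox} with $I=[m]$, $q_i=p_i$, $\lambda_0=0$ and $\lambda_i=\lambda\ge\mu$:
\begin{equation}\label{eq:common}
\E[\AER_\bp+\hat\Omega]\lesssim(\lambda\wedge\beta)R^2+\frac{s^2}\lambda+\frac{\sigma^2}{\mu N}.
\end{equation}
Put $\lambda^\star=(s^2/\psi(R))\wedge m\mu$, with $1/0=\infty$. By \eqref{eq:facts} and \eqref{eq:Lambda}, every $\lambda\ge\mu$ in $[\lambda^\star/2,\lambda^\star]$ makes \eqref{eq:common} of order $\psi(R)+\sigma^2/(\mu N)$. The same argument proves the last sentence of Part 2.

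In Part 2 we have $\Delta\ge R$, so $\Phi(e_i,\bR)\asymp\psi(\Delta)$. Recall $\rho$ and $a\le2$ from \eqref{eq:a}. If $\rho\le1$, then $\Delta^2=as^2/\mu^2$. If $\rho>1$, then $\psi(\Delta)=s^2/\mu$ and $a\ge1$. In both cases $\psi(\Delta)\asymp(s^2/\mu)\,g(a)$ with $g(x)=\kappa x\wedge\sqrt x$, which is \eqref{eq:new}. Since $g$ is increasing and subadditive,
\[
g(a)\asymp\frac{\kappa\wedge\sqrt m}{m}+\min\{\kappa^2\rho^2,\ \sqrt\kappa\rho,\ \sqrt\rho,\ 1\},
\]
and this is \eqref{eq:ier}.
\end{proof}

\paragraph{A third regime.} The minimum in \eqref{eq:aer} equals $\sigma R/\sqrt n$ on the range $1/\kappa\le\rho\le1$. When $\kappa$ is bounded, this range collapses to the threshold of \citet{chen}. When $\kappa$ is large, neither baseline is adequate in its interior.

\begin{proposition}[Failure of the alternative]\label{prop:fail}
Let $m$ be even and $n_i=n\ge4\kappa$. Let $\hat w^{\mathrm{FA}}$ and $\hat w_i^{\mathrm{loc}}$ minimize the pooled and the local empirical risks. There is an instance in $\R^2$ satisfying Assumptions~\ref{as:reg} and~\ref{as:het}(b) with $R_i=R$ such that, for all $i$ and all $t\in[0,1]$,
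\[
\E\,\ex_i\big((1-t)\hat w^{\mathrm{FA}}+t\hat w_i^{\mathrm{loc}}\big)\ge\frac18\Big(\beta R^2\wedge\frac{\sigma^2}{\mu n}\Big).
\]
\end{proposition}
\begin{proof}
For $w=(x,y)$, take $\ell(w,z)=\frac\beta2(x-z_1)^2+\frac\mu2(y-z_2)^2$. At client $i$, let $z_1=(-1)^iR$, and let $z_2=\pm\sigma/\mu$ with equal probabilities. The first coordinate contributes $(1-t)^2\beta R^2/2$ to the risk. The second contributes at least $t^2\sigma^2/(2\mu n)$.
\end{proof}

For $\rho=\kappa^{-1/2}$ and $m\ge\sqrt\kappa$, this bound exceeds the minimax AER by a factor of order $\kappa^{1/2}$ and the minimax IER by a factor of order at least $\kappa^{1/4}$.

\paragraph{Individual risk is harder than average risk.} The \FP\ bounds of \citet{chen} contain the terms $R/\sqrt n$ and $\sqrt m/N$, which those authors suspected to be artifacts. \citet{yu} confirmed this for fixed $\kappa$. Corollary~\ref{cor:rates} shows that both terms are unavoidable for large $\kappa$. Even if all clients have the same optimal model, collaboration improves the minimax IER by a factor of only $\sqrt m$ when $\kappa\ge\sqrt m$, while it improves the minimax AER by a factor of $m$. For $\kappa^{-1}\vee m^{-1}\le\rho\le1$, the IER scales as $R^{1/2}n^{-3/4}$ and the AER as $Rn^{-1/2}$.

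\paragraph{Unbalanced sample sizes.} Suppose the radii are equal, $d\ge2\vee\log m$ and $n_1\ge\dots\ge n_m$. Then $b_1\le\dots\le b_m$, and the minimax IER of client $i$ is of order $\psi_i(\Delta)$, where
\[
\Delta^2=\min_{j\in[m]}\Big\{b_j^2+\frac{\sigma^2}{\mu^2(n_1+\dots+n_j)}\Big\}.
\]
Deleting all clients with $b_j\ge\Delta$ leaves $\Delta$ unchanged. Thus clients with small samples may be of no worst-case use to the others, however numerous they are, even though their optimal models are just as close to the center.

\subsection{More Implications of the Oracle Inequality and Adaptation}

Algorithm~\ref{alg} needs the radii, as does the oracle choice between the baselines. For $p_i=n_i/N$, we remove this requirement by a penalized form of linear aggregation \citep{tsybakov}.

\begin{algorithm}[Aggregated \FP]\label{alg:agg}
The input is $\mu$. Let $p_i=n_i/N$ and $\mathcal L=\{0\}\cup\{2^j\mu:j=0,\dots,\lfloor\log_2m\rfloor\}$.

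\emph{Stage I (first halves).} For each positive $\lambda\in\mathcal L$, solve \eqref{eq:prox} with $I=[m]$, $q_i=p_i$, $\lambda_i=\lambda$ and $\lambda_0=0$. For $\lambda=0$, train locally. Write the resulting models as
\[
\hat w_i^\lambda=\bar w^\lambda+t_\lambda v_i^\lambda,\qquad\sum_ip_iv_i^\lambda=0,\qquad\sum_ip_i\|v_i^\lambda\|^2=1.
\]
If the models for some $\lambda$ all coincide, omit that $\lambda$ from the sums below.

\emph{Stage II (second halves).} Output the models $w_i=w+\sum_\lambda\alpha_\lambda v_i^\lambda$ that minimize
\[
\sum_ip_iL_i(w_i)+\frac12\sum_\lambda\lambda\alpha_\lambda^2
\]
over $w\in\R^d$ and real $\alpha_\lambda$, subject to $w_i\in\W$ for all $i$.
\end{algorithm}

\begin{theorem}[Adaptive AER guarantee]\label{thm:adapt}
Let $p_i=n_i/N$. For all $R,\beta,\sigma$ such that Assumptions~\ref{as:reg} and~\ref{as:het}(a) hold, the expected AER of Algorithm~\ref{alg:agg} is at most an absolute constant times the right-hand side of \eqref{eq:aer}.
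\end{theorem}
\begin{proof}
Fitting the coefficient $\alpha_\lambda$ costs $O(\sigma^2/(N(\lambda\vee\mu)))$. These costs form a geometric series, so no logarithm appears. See Appendix~\ref{app:adapt}.
\end{proof}

No such theorem holds for the IER, by the classical argument of \citet{brown}. Take the squared loss and unit-variance Gaussian data on $\R$, with $n_i=n$. Suppose $\E\hat w_1^2\le C/N$ when all means are zero. Moving the first mean to $\sqrt{(\log m)/n}$ gives a likelihood ratio with second moment $m$. By Cauchy--Schwarz, $\E|\hat w_1|\le\sqrt{C/n}$ after the move. The mean squared error is then at least $(\sqrt{\log m}-\sqrt C)_+^2/n$, whereas local training achieves $1/n$.

\section{Discussion}\label{sec:disc}

We have determined how the minimax risk of personalized federated learning depends on smoothness, strong convexity and noise. The alternative between \FA\ and local training, and the agreement of individual and average rates, turn out to be features of well-conditioned problems. Several questions remain.

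\begin{itemize}
\item \emph{Low dimension.} For $2\le d\ll\log m$, our bounds for general weights differ by the factor $K^2$. For $d=1$ we have only \eqref{eq:lb1}. The rate \eqref{eq:aer} is sharp in every dimension.
\item \emph{Small samples and small domains.} We have not treated $n_i<4\kappa$. Nor have we determined how much one gains from a prescribed small bound on the diameter of $\W$ or on the loss.
\item \emph{Adaptation for individual clients.} Not knowing $R$ costs a factor at least of order $\log m$ in the IER. We do not know the exact price.
\item \emph{Specific models.} Lemma~\ref{lem:hide} uses a loss built for the purpose. Particular families, such as generalized linear models, may admit a smaller IER.
\end{itemize}

\appendix

\section{Proofs of Lower Bounds}

We use two standard facts. First, for $|\epsilon|\le1/2$, the Kullback--Leibler divergence between random signs with means $\epsilon$ and $-\epsilon$ is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. By Pinsker's inequality, two sequences of independent signs with means $(\epsilon_j)$ and $(-\epsilon_j)$ therefore satisfy
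\begin{equation}\label{eq:tv}
\mathrm{TV}\le\Big(2\sum_j\epsilon_j^2\Big)^{1/2}.
\end{equation}
Second, let $\omega$ be a uniform sign, and suppose the two conditional laws of the data are within total variation distance $1/2$. Then any test for $\omega$ errs with probability at least $1/4$. Hence any real estimator $\hat x$ satisfies
\begin{equation}\label{eq:lecam}
\E(\hat x-\omega\delta)^2\ge\delta^2/4.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:hide}: Concealing the Center}\label{app:hide}

If $R_i\ge\delta$, take $f_i(w)=\mu\|w\|^2/2$ and $\xi=0$ under both priors. Assume from now on that $R_i<\delta$. Then $b_i>R_i$, so $\mu b_i^2=\psi_i(R_i)$ and $R_i>0$. The hypothesis gives $10^4\mu K^2\delta^2\le\beta R_i^2\wedge s_iR_i$. In particular $\kappa\ge2$, and
\begin{equation}\label{eq:tau}
\tau:=\frac{20\mu K^2\delta^2}{R_i}\le\frac{\beta R_i\wedge s_i}{500}.
\end{equation}

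\paragraph{Step 1: two separated sets of words.} Let $t=\lfloor(d-1)/64\rfloor$ and $k=1\vee64t$, so that $k\le d-1$ and $t+1\ge d/64$. We construct $C_+,C_-\subseteq\{\pm1\}^k$ with two properties:
\begin{enumerate}
\item[(i)] any $t$ coordinates of a uniform element of either set are independent uniform signs;
\item[(ii)] every word in $C_+$ differs from every word in $C_-$ in at least $k/4$ places.
\end{enumerate}
For $t=0$, take $C_+=\{1\}$ and $C_-=\{-1\}$. For $t\ge1$, we use the Gilbert--Varshamov argument over $\mathbb F_2$. A Hamming ball of radius $\alpha k$, with $\alpha\le1/2$, has at most $2^{h_2(\alpha)k}$ points. The binary entropy $h_2$ satisfies $h_2(1/64)<1/8$ and $h_2(1/4)<7/8$.

A uniformly random $(k/8)\times k$ binary matrix annihilates a given nonzero vector with probability $2^{-k/8}$. By a union bound, some such matrix annihilates no nonzero vector of weight at most $t$. Any $t$ of its columns are linearly independent, so its row space and all cosets of that space satisfy (i). The row space has at most $2^{k/8}$ elements, and the balls of radius $k/4$ around them cover fewer than $2^k$ points. Let $C_+$ be the row space and $C_-$ its translate by an uncovered point, both written as signs. Then (ii) holds.

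Let $\mathcal X_\omega$ be the set of sign matrices $X\in\{\pm1\}^{k\times K}$ whose vector of row products lies in $C_\omega$. Define the linear map
\[
y(X)=\frac1{K\sqrt k}\sum_{l=1}^k\sum_{j=1}^KX_{lj}\,e_{l+1}.
\]
For every sign matrix, $y(X)\perp e_1$ and $\|y(X)\|\le1$. Two rows with different products have sums that differ by at least $2$. By (ii),
\begin{equation}\label{eq:sep}
\|y(X)-y(X')\|\ge1/K\qquad\text{for }X\in\mathcal X_+,\ X'\in\mathcal X_-.
\end{equation}

\paragraph{Step 2: the loss.} We use Theorem 4 of \citet{taylor}. It states that for $0\le\mu<\beta$ and finitely many triples $(w_X,g_X,\phi_X)\in\R^d\times\R^d\times\R$, there is a $\mu$-strongly convex, $\beta$-smooth $f:\R^d\to\R$ with $f(w_X)=\phi_X$ and $\nabla f(w_X)=g_X$ if and only if all ordered pairs satisfy
\begin{multline}\label{eq:interp}
\phi_X-\phi_{X'}-\ip{g_{X'}}{w_X-w_{X'}}\\
\ge\frac{1}{2(1-\mu/\beta)}\Big(\frac{\|g_X-g_{X'}\|^2}\beta+\mu\|w_X-w_{X'}\|^2-\frac{2\mu}\beta\ip{g_X-g_{X'}}{w_X-w_{X'}}\Big).
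\end{multline}
For each sign $\omega$ and each $X\in\mathcal X_\omega$, set
\[
w_X=\omega\delta e_1+R_i\,y(X),\qquad g_X=\tau y(X),\qquad\phi_X=\tfrac12\tau R_i\|y(X)\|^2.
\]
Let $\theta=\|y(X)-y(X')\|$. The left-hand side of \eqref{eq:interp} equals $\tau R_i\theta^2/2$. On the right-hand side, the prefactor is at most $1$, and the inner product equals $\tau R_i\theta^2\ge0$. By \eqref{eq:tau}, $\|g_X-g_{X'}\|^2/\beta\le\tau R_i\theta^2/4$. By \eqref{eq:sep} and $R_i<\delta$,
\[
\mu\|w_X-w_{X'}\|^2\le\mu(R_i^2+4K^2\delta^2)\theta^2\le5\mu K^2\delta^2\theta^2=\tau R_i\theta^2/4.
\]
So \eqref{eq:interp} holds. Let $f_i$ be an interpolating function. It is the same for both signs.

\paragraph{Step 3: the priors.} Under $\pi_i^\omega$, draw $X$ uniformly from $\mathcal X_\omega$. Given $X$, each sample is $\xi=\sigma y(Y)$, where $Y$ is a fresh sign matrix with independent entries and mean $(\tau/\sigma)X$. Then $\|\xi\|\le\sigma$ and $\E[\xi\mid X]=g_X$. Hence $\ws_i=w_X$, which proves the first claim.

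For the second claim, we may give the observer all $n_i$ matrices $Y$. Given $X$, the observations at different positions $(l,j)$ are independent. Those at one position have a law $Q_+$ or $Q_-$, according to the sign of $X_{lj}$. By \eqref{eq:tv} and \eqref{eq:tau},
\[
\eta:=\mathrm{TV}(Q_+,Q_-)\le\sqrt2\,\tau/s_i\le\sqrt2/500\le1/(128e).
\]
Write $Q_\pm=(1-\eta)Q_0+\eta Q'_\pm$ for probability measures $Q_0,Q'_+,Q'_-$. The data can thus be generated by revealing each entry of $X$ independently with probability $\eta$, and then applying a random map that depends only on the revealed positions and their values.

Condition on a set of revealed positions that contains at most $t$ complete rows. By (i), the entries of those rows are independent uniform signs. Given the row products, the rows are independent, and the entries in any proper subset of a row are independent uniform signs. Therefore all revealed entries are independent uniform signs, whatever the value of $\omega$. The total variation distance is consequently at most the probability that some $t+1$ rows are completely revealed, which is at most
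\[
\binom k{t+1}\eta^{K(t+1)}\le(64e)^{t+1}\eta^{K(t+1)}\le2^{-K(t+1)}\le2^{-Kd/64}\le\frac1{4m}.
\]
This proves the second claim.\qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb2}

Say that client $i$ is \emph{quadratic with curvature $h\in[\mu,\beta]$ and location $x$} if $f_i(w)=h\|w\|^2/2$ and $\xi\in\{\pm\sigma e_1\}$ has mean $hxe_1$. Such a client observes signs with mean $hx/\sigma$, and its excess risk is $\ex_i(w)=h\|w-xe_1\|^2/2$. In each step below we bound $\M=\M(\bp,\bR)$ from below by a Bayes risk for a fixed loss.

\paragraph{Step 1: proof of \eqref{eq:lb1}.} Take the center $c=0$. Let $r_i=R_i\wedge(s_i/\mu)$ and $h_i=\beta\wedge(s_i/r_i)$. Then $h_i\in[\mu,\beta]$ and $h_ir_i^2=\psi_i(R_i)$. Make client $i$ quadratic with curvature $h_i$ and location $\omega_ir_i/4$, for independent uniform signs $\omega_i$. The other clients carry no information on $\omega_i$, and \eqref{eq:tv} bounds the relevant total variation distance by $8^{-1/2}$. By \eqref{eq:lecam}, the Bayes risk is at least $\sum_ip_i\psi_i(R_i)/128$.

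Next, make all clients quadratic with curvature $\mu$ and the common location $\omega\sigma/(4\mu\sqrt N)$, and put the center at their common optimal model. The same two inequalities give a Bayes risk of at least $\sigma^2/(128\mu N)$. This proves \eqref{eq:lb1}.

\paragraph{Step 2: allocating curvature.} Put $P=\sum_ip_i\psi_i(R_i)$ and $I=\{i:R_i\le\Delta/2\}$. For $i\notin I$ we have $\psi_i(\Delta)\le4\psi_i(R_i)$. If $I$ is empty, then $\Phi\le5P$ and \eqref{eq:lb2} follows from Step 1. Assume that $I$ is nonempty.

For $i\in I$, now let $h_i=\beta\wedge(\nu p_i/n_i)$. Choose $\nu>0$ so that equality holds in
\begin{equation}\label{eq:budget}
\sum_{i\in I}n_ih_i^2\le\sigma^2/\Delta^2.
\end{equation}
If there is no such $\nu$, then \eqref{eq:budget} holds for all $\nu$ by continuity. In that case take $\nu$ so large that $h_i=\beta$ whenever $p_i>0$. Put
\[
U=\Delta^2\sum_{i\in I}p_ih_i,\qquad T=\{i\in I:h_i<\beta\}.
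\]
In the equality case, $p_i\ge n_ih_i/\nu$ gives $U\ge\sigma^2/\nu$. Also $U\ge\nu\Delta^2\sum_{i\in T}p_i^2/n_i$. Multiplying these bounds yields $U\ge\Delta(\sum_{i\in T}p_i^2s_i^2)^{1/2}$. In the other case this inequality is trivial, as its right-hand side vanishes. Moreover, $\sum_{i\in I\setminus T}p_i\psi_i(\Delta)\le\sum_{i\in I\setminus T}p_i\beta\Delta^2\le U$. Using this $T$ in \eqref{eq:Phi}, we obtain
\begin{equation}\label{eq:PU}
\Phi(\bp,\bR)\le5P+2U.
\end{equation}

\paragraph{Step 3: an uncertain center.} Let $G_0=\{i:b_i\le\Delta/2\}$, which is a subset of $I$. If $G_0$ is nonempty, \eqref{eq:Delta} gives $\Delta^2\le\Delta^2/4+\sigma^2/(\mu^2N_{G_0})$. So in every case
\begin{equation}\label{eq:G0}
\mu^2N_{G_0}\le\tfrac43\sigma^2/\Delta^2.
\end{equation}
Let $I_1=G_0\cup\{i\in I:h_i\ge\mu\}$ and $\delta=\Delta/(200K)$. Draw a uniform sign $\omega$ and take the center $c=\omega\delta e_1$. Make each $i\in I_1$ quadratic with curvature $h_i\vee\mu$ and location $\omega\delta$. Every other client has $b_i>\Delta/2$, so Lemma~\ref{lem:hide} applies to it. Draw its distribution from $\pi_i^\omega$, independently across clients given $\omega$. Assumption~\ref{as:het}(b) then holds with probability one.

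By \eqref{eq:budget} and \eqref{eq:G0},
\[
\sum_{i\in I_1}n_i\frac{(h_i\vee\mu)^2\delta^2}{\sigma^2}\le\frac73\cdot\frac1{200^2}.
\]
By \eqref{eq:tv}, the clients in $I_1$ contribute less than $1/4$ to the total variation distance between the two conditional laws of the data. The others contribute at most $m/(4m)=1/4$. Thus \eqref{eq:lecam} applies to the first coordinate of each $\hat w_i$, and
\[
\M\ge\frac{\delta^2}8\sum_{i\in I_1}p_ih_i.
\]
If $i\in I\setminus I_1$, then $h_i<\mu$ and $R_i\le\Delta/2<b_i$. Hence $\psi_i(R_i)=\mu b_i^2\ge h_i\Delta^2/4$. It follows that $U\le8(200K)^2\,\M+4P$. Since $P\lesssim\M$, inequality \eqref{eq:PU} gives \eqref{eq:lb2}. The last assertion of the theorem follows from \eqref{eq:K} and Theorem~\ref{thm:ub}.\qed

\paragraph{Bounded instances.} All optimal models above lie in the ball of radius $r_0=\max_is_i/\mu$ around the origin. This is clear in Step 1. In Step 3 their norms are at most $\sqrt2\delta$, and taking $G=\{i\}$ with $i\in I$ in \eqref{eq:Delta} gives $\Delta^2\le\Delta^2/4+2r_0^2$. So we may take $\W$ to be this ball. On it, each loss varies by $O(\sigma r_0+\beta r_0^2)=O(\sigma^2/\mu)$, because $n_i\ge4\kappa$. After subtracting its minimum from each loss, the lower bounds hold with a compact domain and $0\le\ell\lesssim\sigma^2/\mu$.

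\section{Proofs of Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:oracle}: The Oracle Inequality}\label{app:oracle}

Put $V=\sum_iq_i^2s_i^2\gamma_i$. Assumption~\ref{as:reg}(c) gives $n_i'\ge2$ and $n_i'\ge n_i/3\ge\kappa$. Since $H\succeq\mu q_iA_i^\top A_i$, we have $q_i\gamma_i\le1/\mu$, and hence
\begin{equation}\label{eq:lev}
\beta q_i\gamma_i/n_i'\le1.
\end{equation}
For a sample $z$ of client $i$, define
\[
D_z(w)=\ell(w,z)-\ell(\ws_i,z)-\ip{\nabla\ell(\ws_i,z)}{w-\ws_i}.
\]
For fixed $w$, its mean is $\ex_i(w)$. The function $D_z$ is nonnegative and $\beta$-smooth on $\R^d$. Therefore
\begin{equation}\label{eq:self}
\|\nabla D_z(w)\|^2\le2\beta D_z(w),\qquad D_z(w')\le2D_z(w)+\beta\|w'-w\|^2.
\end{equation}
The first inequality follows from $D_z(w-\nabla D_z(w)/\beta)\ge0$. The second follows from the first, smoothness and Young's inequality.

\paragraph{Step 1: the empirical bound.} Let $\bar D_i$ be the average of $D_z$ over the $n_i'$ samples in use, and set
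\[
\hat J(u)=\sum_iq_i\bar D_i(A_iu)+\Omega(u),\qquad g=\sum_iq_iA_i^\top\nabla L_i(\ws_i).
\]
Up to an additive constant, the training objective is $\hat J(u)+\ip gu$. It is $1$-strongly convex on $\U$ in the norm $\|\cdot\|_H$. For any fixed $u\in\U$, optimality gives
\[
\hat J(\hat u)\le\hat J(u)+\ip g{u-\hat u}-\tfrac12\|u-\hat u\|_H^2\le\hat J(u)+\tfrac12\|g\|_{H^{-1}}^2.
\]
The vectors $\nabla L_i(\ws_i)$ are independent and centered, with second moments at most $\sigma^2/n_i'\le3s_i^2$. Also $\|A_i^\top x\|_{H^{-1}}^2\le\gamma_i\|x\|^2$. Hence
\begin{equation}\label{eq:emp}
\E\hat J(\hat u)\le J(u)+\tfrac32V.
\end{equation}

\paragraph{Step 2: stability.} Fix $i\in I$, and let $z$ be its first sample. Let $\hat u'$ be the solution after $z$ is replaced by an independent copy $z'$. Put $\hat w=A_i\hat u$, $\hat w'=A_i\hat u'$ and $\Gamma=\|\nabla\ell(\hat w,z)-\nabla\ell(\hat w',z')\|$.

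The part common to the two objectives is strongly convex with respect to $H-(\mu q_i/n_i')A_i^\top A_i\succeq H/2$. Adding the two first-order optimality conditions gives
\[
\tfrac12\|\hat u-\hat u'\|_H^2\le\frac{q_i}{n_i'}\,\Gamma\,\|\hat w-\hat w'\|,\qquad\text{so}\qquad\|\hat w-\hat w'\|\le\frac{2q_i\gamma_i}{n_i'}\,\Gamma.
\]
By exchangeability, $\E D_z(\hat w)=\E\bar D_i(\hat w)$. The pairs $(\hat w,z)$ and $(\hat w',z')$ have the same law, and $\nabla\ell(\hat w,z)=\nabla\ell(\ws_i,z)+\nabla D_z(\hat w)$. By \eqref{eq:self},
\[
\E\Gamma^2\le4\,\E\|\nabla\ell(\hat w,z)\|^2\le8\sigma^2+16\beta\,\E\bar D_i(\hat w).
\]
Together with \eqref{eq:lev}, this gives $\beta\,\E\|\hat w-\hat w'\|^2\le96q_i\gamma_is_i^2+64\,\E\bar D_i(\hat w)$.

Now $\hat w'$ has the same law as $\hat w$ and is independent of $z$. Using \eqref{eq:self} again,
\[
\E\,\ex_i(\hat w)=\E D_z(\hat w')\le66\,\E\bar D_i(\hat w)+96q_i\gamma_is_i^2.
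\]
Multiply by $q_i$, sum over $i$, and use $\Omega\ge0$ to get $\E J(\hat u)\le66\,\E\hat J(\hat u)+96V$. The lemma follows from \eqref{eq:emp}.\qed

\subsection{Proof of Proposition~\ref{prop:prox}}\label{app:prox}

Apply Lemma~\ref{lem:oracle} with $u=(w_0,(w_i)_{i\in I})$ and $A_iu=w_i$. Here
\[
\|u\|_H^2=\sum_{i\in I}q_i\big(\mu\|w_i\|^2+\lambda_i\|w_i-w_0\|^2\big)+\lambda_0\|w_0\|^2.
\]
Since $\lambda_i\ge\mu$, this is at least $(\lambda_0+\mu q/2)\|w_0\|^2$. It is also at least $q_i\lambda_i\|w_i-w_0\|^2$ for each $i$. Consequently,
\[
\gamma_i\le\frac2{q_i\lambda_i}+\frac4{\lambda_0+\mu q}.
\]
As a comparator take $w_0=c$, with $w_i=\ws_i$ if $\lambda_i\le\beta$ and $w_i=c$ otherwise. Since $\ex_i(c)\le\beta r_i^2/2$, its value of $J$ is at most $\frac12\sum_iq_i(\lambda_i\wedge\beta)r_i^2+\frac12\lambda_0\|\tilde w-c\|^2$. This proves the first bound.

For the second, write $\hat w_0-c=(\hat w_0-\hat w_i)+(\hat w_i-\ws_i)+(\ws_i-c)$. Strong convexity and $\mu\le\lambda_i\wedge\beta$ give
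\[
\mu\|\hat w_0-c\|^2\le3\lambda_i\|\hat w_0-\hat w_i\|^2+6\,\ex_i(\hat w_i)+3(\lambda_i\wedge\beta)r_i^2.
\]
Multiply by $q_i$, sum over $i$, and apply the first bound.\qed

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Let $c$ be the center, and put $r_i=\|\ws_i-c\|\le R_i$. For Stage I, Proposition~\ref{prop:prox} gives
\begin{equation}\label{eq:s1}
\mu\,\E\|\tilde w-c\|^2\lesssim\sum_{i\in G}\frac{n_i}{N_G}\big[(\Lambda_i(R_i)\wedge\beta)r_i^2+\psi_i(R_i)\big]+\frac{\sigma^2}{\mu N_G}.
\end{equation}
By \eqref{eq:Lambda}, each bracket is at most $2\mu b_i^2$. Thus $\E\|\tilde w-c\|^2\lesssim\Delta^2$. Stage II uses independent data, so we may apply Proposition~\ref{prop:prox} conditionally on $\tilde w$.

For the clients in $T_0$, we get
\begin{equation}\label{eq:s2}
\sum_{i\in T_0}p_i\E[\IER_i]\lesssim\sum_{i\in T_0}p_i\big[(\Lambda_i(R_i)\wedge\beta)r_i^2+\psi_i(R_i)\big]+\lambda_0\E\|\tilde w-c\|^2+\frac{\sum_{i\in T_0}p_i^2s_i^2}{\lambda_0}.
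\end{equation}
These clients have $R_i\le s_i/\mu$, so each bracket is at most $2\psi_i(R_i)$ by \eqref{eq:facts} and \eqref{eq:Lambda}. By the choice of $\lambda_0$, the last two terms are at most a constant times $\Delta(\sum_{i\in T}p_i^2s_i^2)^{1/2}$.

For $i\notin T$ with $R_i+\Delta\le s_i/\mu$, use the proposition with $\tilde w$ in the role of $c$. This gives
\begin{equation}\label{eq:s3}
\E[\IER_i]\lesssim(\Lambda_i(R_i+\Delta)\wedge\beta)\big(r_i^2+\E\|\tilde w-c\|^2\big)+\psi_i(R_i+\Delta).
\end{equation}
By \eqref{eq:facts} and \eqref{eq:Lambda}, the right-hand side is at most a constant times $\psi_i(R_i+\Delta)\le4\psi_i(R_i)+4\psi_i(\Delta)$.

Each remaining client has risk $O(s_i^2/\mu)$ by \eqref{eq:local}. If $i\notin T$, then $s_i^2/\mu=\psi_i(R_i+\Delta)$. If $i\in T$ and $p_i>0$, then $s_i^2/\mu=\psi_i(R_i)$. Summing with weights $p_i$ gives $\E[\AER_\bp]\lesssim\Phi(\bp,\bR)$.

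Zero radii are handled by running the algorithm with slightly larger radii, since $\Phi$ is positive and continuous in $\bR$. The bounds for $i\notin T$ hold for any choice of $T$, which proves the claim for $T=\emptyset$. Finally, $\Phi(e_i,\bR)=\psi_i(R_i)+\psi_i(\Delta)$ because $\psi_i(\Delta)\le s_i\Delta$.\qed

\subsection{Proof of Corollary~\ref{cor:avg}}\label{app:avg}

Inequalities \eqref{eq:local} and \eqref{eq:s1}--\eqref{eq:s3} hold for every $c\in\W$, whether or not $r_i\le R_i$. Substitute \eqref{eq:s1} into \eqref{eq:s2} and \eqref{eq:s3}. This shows that Algorithm~\ref{alg}, run with any positive radii $\bR$, satisfies
\[
\E[\AER_\bp]\le B_\bR(r_1^2,\dots,r_m^2)
\]
on every instance obeying Assumption~\ref{as:reg}. Here $B_\bR$ is an affine function with nonnegative coefficients that do not depend on the instance. The preceding proof shows that $B_\bR(R_1^2,\dots,R_m^2)\lesssim\Phi(\bp,\bR)$.

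Let $\mathcal K=\{x\in[0,\infty)^m:\sum_ip_ix_i\le R^2\}$, a compact convex set. By continuity of $\Phi$, for each $x\in\mathcal K$ there is a positive $\bR$ with $B_\bR(x)<C\overline\Phi$, where $C$ is an absolute constant. By compactness, finitely many such functions $B_1,\dots,B_k$ satisfy $\min_jB_j<C\overline\Phi$ on $\mathcal K$. The minimax theorem provides a probability vector $(\pi_j)$ with $\sum_j\pi_jB_j\le C\overline\Phi$ on $\mathcal K$. Average the outputs of the corresponding algorithms with weights $\pi_j$. Since each $\ex_i$ is convex, the expected AER of the average is at most $C\overline\Phi$ under Assumption~\ref{as:het}(a).\qed

\subsection{Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Condition on the first halves. Apply Lemma~\ref{lem:oracle} with $q_i=p_i$, $u=(w,\alpha)$ and $A_iu=w+\sum_\lambda\alpha_\lambda v_i^\lambda$. For $v=(v_i)_{i\in[m]}$, write $\|v\|_\bp^2=\sum_ip_i\|v_i\|^2$. The directions $v^\lambda$ are centered, so
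\[
\|u\|_H^2=\mu\|w\|^2+\mu\Big\|\sum_\lambda\alpha_\lambda v^\lambda\Big\|_\bp^2+\sum_\lambda\lambda\alpha_\lambda^2.
\]
They also have unit norm, and $\sum_{\lambda>0}1/\lambda\le2/\mu$. If $\lambda=0$ has not been omitted, the triangle and Cauchy--Schwarz inequalities give
\[
\alpha_0^2\le\Big(\Big\|\sum_\lambda\alpha_\lambda v^\lambda\Big\|_\bp+\sum_{\lambda>0}|\alpha_\lambda|\Big)^2\le\frac3\mu\|u\|_H^2.
\]
In either case, $\mu\|w\|^2+\sum_\lambda(\lambda\vee\mu)\alpha_\lambda^2\le4\|u\|_H^2$. In particular $H\succ0$, and Cauchy--Schwarz yields
\[
\gamma_i\le4\Big(\frac1\mu+\sum_\lambda\frac{\|v_i^\lambda\|^2}{\lambda\vee\mu}\Big).
\]
Since $p_is_i^2=\sigma^2/N$, it follows that
\[
\sum_ip_i^2s_i^2\gamma_i\le\frac{4\sigma^2}N\Big(\frac1\mu+\sum_\lambda\frac1{\lambda\vee\mu}\Big)\le\frac{16\sigma^2}{\mu N}.
\]

Fix $\lambda\in\mathcal L$. As a comparator take $w=\bar w^\lambda$, $\alpha_\lambda=t_\lambda$ and all other coefficients zero. If $\lambda$ was omitted, take $\alpha=0$. This reproduces the Stage I models $\hat w_i^\lambda$. Its penalty equals the Stage I penalty $\hat\Omega^\lambda$. Indeed, both vanish for $\lambda=0$, and for $\lambda>0$ the global model of \FP\ is $\sum_ip_i\hat w_i^\lambda=\bar w^\lambda$. Taking expectations over the first halves, we obtain
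\[
\E[\AER_\bp]\lesssim\min_{\lambda\in\mathcal L}\E\Big[\sum_ip_i\ex_i(\hat w_i^\lambda)+\hat\Omega^\lambda\Big]+\frac{\sigma^2}{\mu N}.
\]
If $R>\sigma/(\mu\sqrt n)$, choose $\lambda=0$ and use \eqref{eq:local}. Otherwise, the value $\lambda^\star$ defined after \eqref{eq:common} lies in $[\mu,m\mu]$, so $\mathcal L$ contains some $\lambda\ge\mu$ in $[\lambda^\star/2,\lambda^\star]$. For this $\lambda$, \eqref{eq:common} gives the claimed bound.\qed

\end{document}
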